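# Thompson Sampling for Repeated Newsvendor with Arbitrary Priors: Censoring Costs Only a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson Sampling (TS) for the repeated newsvendor with censored demand and an arbitrary prior on demand densities. Chen, Qin, Xu, Zhu and Zhang (2025) observed that, with Weibull demand and a Gamma prior, TS raises its orders after ordering too little. We show that this "automatic compensation" holds for every prior, and we determine what it is worth. If the prior gives mass $e^{-K}$ to the true demand law, the worst-case frequentist regret over $T$ periods is of order $K\ln(2+\ln T/K)$ under the usual curvature condition. The order is the same when demand is fully observed. The upper bound also covers continuous and misspecified priors. We then prove a dimension-free logarithmic bound on Bayesian regret, with optimal dependence on the curvature. Finally, we show that among convex Lipschitz inventory costs, automatic compensation holds if and only if the shortage cost is linear. For any other shortage cost, regret can be exponential in $K$.

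## 1 Introduction

In the repeated newsvendor problem, a retailer stocks a perishable product in each period and records sales but not lost demand. A retailer who learns from these records can make two kinds of error:

1. **Under-ordering:** a small order hides the demand that would show it to be too small.
2. **Over-ordering:** a model that recommends too much may fit the data until its recommendation is tried.

Chen et al. (2025) use the closed form of the Gamma–Weibull posterior to explain how TS escapes the first error. Each stock-out increases one posterior parameter and leaves the other fixed, which pushes later orders up. This suggests a question. **Is automatic compensation a property of the conjugate pair or of the newsvendor problem, and how much can censoring cost TS when the prior is arbitrary?**

There are reasons to expect a large cost. In general bandit problems, the regret of TS can be polynomial in the inverse prior mass of the truth (Liu and Li, 2016; Zhang, 2022). Even without censoring, a posterior can be inconsistent although the prior charges every Kullback–Leibler (KL) neighborhood of the truth (Barron, Schervish and Wasserman, 1999). We show that neither obstacle affects the orders of a newsvendor whose demand has a density.

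### 1.1 Main Contributions

#### 1.1.1 Frequentist Regret under Arbitrary Priors

**The worst-case rate.** Let $K$ measure how little prior mass lies near the truth, as defined in Section 2.2. Theorem 1 bounds the cumulative squared error in the service level by a universal constant times $K\ln(2+\ln T/K)$. Under a curvature condition, regret has the same order. It is thus $O(\ln\ln T)$ when the truth has positive prior mass, and $O(d\ln T)$ for smooth $d$-parameter families. No identifiability, coverage, entropy or bounded-likelihood assumption is used.

**The cost of censoring.** Theorem 2 gives a matching lower bound for all $1\le K\le T$, which also holds with uncensored demand. So censoring changes the worst case over priors by at most a constant factor, and the $\ln\ln T$ term is real.

**Automatic compensation without conjugacy.** Theorem 3 shows that the probability of falling short of the target service level by $\eta$ in period $t$ decays like $e^{-c\eta^2t}$. The constant $c$ is the same for every prior and every demand density.

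#### 1.1.2 Bayesian Regret under Nonparametric Priors

Suppose each demand distribution crosses the critical fractile with slope between $m$ and $M$. Theorem 4 shows that TS has Bayesian regret $O(m^{-1}\ln(MT/m))$ for every prior, whatever its dimension. No policy can improve on this order for large $T$.

#### 1.1.3 The Scope of Automatic Compensation

Theorem 5 extends these upper bounds to convex holding costs. It also shows that every nonlinear convex shortage cost admits regret of order $\min\{T,e^K\}$.

### 1.2 Related Work

**Bayesian Inventory Literature.** Conjugate updating with censored demand goes back to Braden and Freimer (1991) and Lariviere and Porteus (1999). Besbes, Chaneton and Moallemi (2022) show that the myopic Bayesian policy learns the optimal order under general conditions. That policy orders a quantile of the predictive distribution, so the classical bound on predictive KL risk (Barron, 1998) and Pinsker's inequality bound its squared service-level error by $K/2$. This argument does not apply to TS, because an accurate predictive distribution can be a mixture of inaccurate models.

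**Thompson Sampling Regret Analysis.** Chen et al. (2025) state a $\tilde O(\sqrt T)$ frequentist bound for the Gamma–Weibull pair. For general priors, the closest work is Mukherjee, Pham, Pibernik and Xu (2026). They obtain $\tilde O(\sqrt T)$ Bayesian regret, without curvature, from the convex bandit bound of Bakhtiari, Lattimore and Szepesvári (2025). Their penalty for using a wrong model also scales with $\sqrt T$. Gopalan, Mannor and Mansour (2014) give logarithmic bounds for finitely supported priors, with constants that depend on the model class.

Outside TS, Huh and Rusmevichientong (2009) obtain $O(m^{-1}\ln T)$ regret with a gradient method tuned to $m$, and Lyu, Yuan, Zhou and Zhou (2024) prove a matching lower bound. Besbes and Muharremoglu (2013) showed that censoring affects continuous and discrete demand differently.

**Posterior Convergence.** We borrow from Walker (2004) the use of square roots of integrated likelihoods, and from Russo and Van Roy (2016) and Dong and Van Roy (2018) the chain rule for information about a quantized decision. Poland (2008) studies prediction by posterior sampling over countable classes with uncensored data. The multiscale prior in our lower bound resembles the examples of Poland and Hutter (2006) for minimum description length prediction.

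## 2 Model Setup and the Thompson Sampling Algorithm

### 2.1 Repeated Newsvendor Model

Demands $D_1,D_2,\dots$ are i.i.d. on $[0,\infty)$ with density $f_\star$ and distribution function $F_\star$. In period $t$, the retailer orders $y_t\in[0,B]$, pays $h(y_t-D_t)^++p(D_t-y_t)^+$ with $h,p>0$, and observes $Y_t=\min\{D_t,y_t\}$. The capacity $B$ may be infinite. The history after $t$ periods is $\mathcal H_t$, and $\mathbb E_t$ is expectation given $\mathcal H_t$.

The retailer has a jointly measurable family of densities $\{f_\theta:\theta\in\Theta\}$ and a prior $\rho_0$ on $\Theta$. The family need not contain $f_\star$. Put $\gamma=p/(h+p)$ and define the normalized marginal cost and its mean by
$$v(x,d)=\mathbf 1\{d<x\}-\gamma,\qquad \Delta_\theta(x)=\mathbb E_{D\sim f_\theta}\,v(x,D)=F_\theta(x)-\gamma .$$
Let $y_\theta$ be the minimum of $B$ and the smallest zero of $\Delta_\theta$. Define $\Delta_\star$ and $y_\star$ in the same way, and assume $y_\star<B$. Our upper bounds use only three properties:

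- **(P1)** $v(x,d)$ is nondecreasing in $x$ and takes values in $[-\gamma,1-\gamma]$.
- **(P2)** After an order $y$, the value $v(x,D)$ is known for every $x\le y$.
- **(P3)** $\Delta_\star$ is continuous and $\Delta_\star(y_\star)=0$. Also $\Delta_\theta(y_\theta)\le0$, with equality if $y_\theta<B$.

**Definition 1.** The frequentist regret and the cumulative squared service-level error are
$$\operatorname{Regret}(T)=(h+p)\sum_{t=1}^T\mathbb E\int_{y_\star}^{y_t}\Delta_\star(x)\,dx,\qquad S(T)=\sum_{t=1}^T\mathbb E\,\Delta_\star(y_t)^2 .$$
The first quantity is the expected excess cost over always ordering $y_\star$. $\operatorname{BayesRegret}(T)$ is its average when the true model is drawn from $\rho_0$.

Throughout, $c$ and $C$ denote positive universal constants whose values may change.

### 2.2 Preliminaries

**Likelihood and Posterior.** Let $P_{\theta,y}$ be the law of $\min\{D,y\}$ under $f_\theta$. It has density $f_\theta$ below $y$ and mass $1-F_\theta(y)$ at $y$. Let $L_t(\theta)$ be the likelihood ratio of $f_\theta$ to $f_\star$ for the first $t$ observations. For $A\subset\Theta$, set
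$$W_t(A)=\int_AL_t\,d\rho_0,\qquad Z_t=W_t(\Theta),\qquad \rho_t(A)=W_t(A)/Z_t .$$
Thus $\rho_t$ is the posterior.

**Prior Complexity.** Define
$$\mathcal K_T=\inf_{\epsilon\ge0}\left\{\ln\frac1{\rho_0\{\theta:\mathrm{KL}(f_\star\|f_\theta)\le\epsilon\}}+\epsilon T\right\}.$$
If $f_\star$ has prior mass $e^{-K}$, then $\mathcal K_T\le K$. We assume $\mathcal K_T<\infty$, which ensures $Z_t>0$ almost surely. Restrict the integral defining $Z_T$ to a KL ball and apply Jensen's inequality. Since censoring cannot increase KL divergence, we get
$$\mathbb E\ln Z_T\ge-\mathcal K_T.\tag{1}$$

**Contraction Rates.** Let $\mathsf H^2(P,P')=1-\int\sqrt{dP\,dP'}$. If a statistic with values in $[0,1]$ has means $a$ and $b$ under $P$ and $P'$, then
$$\mathsf H^2\ge\tfrac12(a-b)^2,\qquad \mathsf H^2\ge\tfrac12(\sqrt a-\sqrt b)^2.\tag{2}$$
The first bound follows from $\mathrm{TV}^2\le2\mathsf H^2$, and so also applies to $v(x,D)$. The second is the triangle inequality in $L^2$.

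For $\rho_t(A)>0$, let $P_{A,y}$ and $\Delta_A$ be the averages of $P_{\theta,y}$ and $\Delta_\theta$ under $\rho_t(\cdot\mid A)$. Define
$$r_t(A)=\int \mathsf H^2(P_{\star,y_\theta},P_{A,y_\theta})\,\rho_t(d\theta).$$
Set $r_t(A)=1$ if $\rho_t(A)=0$.

### 2.3 Algorithm: Thompson Sampling with an Arbitrary Prior

> **Algorithm 1.** For $t=1,2,\dots$: draw $\theta_t\sim\rho_{t-1}$, order $y_t=y_{\theta_t}$, observe $Y_t$, and compute $\rho_t$ by Bayes' rule.

The algorithm has no tuning parameter and does not use $T$. The next two lemmas are standard. In all proofs, sums over $t$ run over $0\le t<T$.

**Lemma 1.** For $\alpha\in[\frac12,1]$,
$$\mathbb E_tW_{t+1}(A)^\alpha\le\big(1-2(1-\alpha)r_t(A)\big)W_t(A)^\alpha .$$

*Proof.* If $W_t(A)=0$, both sides vanish. Otherwise, given the next order $y$, the ratio $L=W_{t+1}(A)/W_t(A)$ is the likelihood ratio of $P_{A,y}$ to $P_{\star,y}$. Hence $\mathbb E_t\sqrt L=1-r_t(A)$ and $\mathbb E_tL\le1$. Now use $L^\alpha\le2(1-\alpha)\sqrt L+(2\alpha-1)L$. ∎

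**Lemma 2.** Suppose $\mathbb E\ln Z_T\ge-K$. Let $\Psi_t>0$ and $\kappa_t\in[0,1]$ be adapted, with $\Psi_0$ deterministic. Suppose $\mathbb E_t\Psi_{t+1}\le(1-\kappa_t)\Psi_t$ and $\Psi_T\ge bZ_T^\alpha$ for constants $b,\alpha>0$. Then
$$\sum_t\mathbb E\kappa_t\le\ln(\Psi_0/b)+\alpha K.$$

*Proof.* The process $\Psi_t\exp(\sum_{s<t}\kappa_s)$ is a supermartingale. Take its logarithm at time $T$ and apply Jensen's inequality. ∎

## 3 Frequentist Regret Analysis for Arbitrary Priors

Write $\Lambda=K\ln\left(2+\frac{\ln T}{K}\right)$.

**Theorem 1.** For every prior, every true density and every finite $K\ge\max\{1,\mathcal K_T\}$, TS satisfies
$$S(T)\le C\Lambda .$$
If $|\Delta_\star(x)|\ge m|x-y_\star|$ on $[0,B]$, then
$$\operatorname{Regret}(T)\le C\,\frac{h+p}{m}\,\Lambda .$$
Both bounds also hold when TS observes uncensored demand.

The curvature condition holds for some $m>0$ whenever $B$ is finite and $f_\star$ is bounded below near $y_\star$. It concerns only the truth, and the models in the prior may violate it.

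For a $d$-parameter family, suppose KL divergence is at most quadratic near the true parameter and the prior density is bounded below there. Then $\mathcal K_T\le\frac d2\ln T+O(1)$. This includes Weibull demand with any fixed Gamma prior. Under misspecification, the theorem bounds $\limsup_T S(T)/T$ by $C$ times the $\rho_0$-essential infimum of $\mathrm{KL}(f_\star\|f_\theta)$.

**Theorem 2.** Let $h=p$ and $B=1$, and let $f_\star$ be uniform on $[0,1]$, so that $m=1$. For all $1\le K\le T$, there is a finitely supported prior giving mass $e^{-K}$ to $f_\star$ for which TS has
$$\operatorname{Regret}(T)=\tfrac12(h+p)S(T)\ge c(h+p)\Lambda ,$$
with or without censoring.

**Theorem 3 (Automatic compensation).** If $f_\star$ has prior mass at least $e^{-K}$, then for all $t\ge0$ and $\eta>0$,
$$\mathbb P\big(\Delta_\star(y_{t+1})\le-\eta\big)\le2\exp\left(\frac K2-\frac{\eta^2t}{320}\right).$$

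Theorems 2 and 3 are proved in Appendices A.2 and A.3. The proof of Theorem 1 has three key steps, all built on the **visible error** of a model:
$$\sigma(\theta)=(\Delta_\theta-\Delta_\star)(y_\theta\wedge y_\star)=\begin{cases}-\Delta_\star(y_\theta)\ge0,&y_\theta\le y_\star,\\ \Delta_\theta(y_\star)\le0,&y_\theta>y_\star.\end{cases}$$
Put $Q_t=\int\sigma^2\,d\rho_t$. When $t$ is fixed, we write $\rho$, $r$ and $Q$ without the subscript, and $y$ for the next order.

### 3.1 Key Step 1: Under-Ordering Refutes Itself

**Lemma 3.** Let $\eta>0$.

(a) If $A=\{\eta\le\sigma<2\eta\}$, then $r(A)\ge\frac{\eta^2}{160}\,\rho(\sigma<2\eta)$.

(b) If $A\subset\{\sigma\le-\eta\}$, then $r(A)\ge\frac{\eta^2}{8}\,\rho(\sigma\le\eta/2)$.

We use these bounds only for $\eta\le1$, and for larger $\eta$ we read them as statements about sets of positive posterior mass, of which there are none.

*Proof.* We may assume $\rho(A)>0$, so $\eta\le1$.

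(a) Let $E=\{\sigma<2\eta\}$. The orders of models in $A$ lie in the interval $I=\{x:-2\eta<\Delta_\star(x)\le-\eta\}$. The orders of models in $E\setminus A$ lie to the right of $I$.

Let $z_0\le z_1$ be the quantiles of $y_\theta$ under $\rho(\cdot\mid A)$ at levels $\frac12$ and $1-\frac\eta4$. Both belong to $I$, and
$$\rho(y\ge z_0)\ge\tfrac12\rho(E),\qquad \rho(y\ge z_1)\ge\tfrac\eta4\rho(E).$$
A model in $A$ with $y_\theta\le z_1$ has $\Delta_\theta(z_1)\ge0$. The remaining models in $A$ have conditional mass at most $\eta/4$. Thus $\Delta_A(z_1)\ge-\eta/4$, and
$$(\Delta_A-\Delta_\star)(z_1)\ge3\eta/4 .$$

Suppose first that $(\Delta_A-\Delta_\star)(z_0)\ge\eta/4$. By (P2) and (2), every order $y\ge z_0$ gives $\mathsf H^2\ge\eta^2/32$. Hence $r(A)\ge\eta^2\rho(E)/64$.

Otherwise, consider $\phi=v(z_1,D)-v(z_0,D)\in[0,1]$, which is observed when $y\ge z_1$. Its true mean is some $a\le\eta$, and its mean under the mixture over $A$ is at least $a+\eta/2$. The second bound in (2) gives
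$$\mathsf H^2\ge\tfrac12\big(\sqrt{3/2}-1\big)^2\eta\ge\eta/40 .$$
Hence $r(A)\ge\eta^2\rho(E)/160$.

(b) If the sampled model has $\sigma\le\eta/2$, then $z=y\wedge y_\star$ satisfies $\Delta_\star(z)\ge-\eta/2$. On the other hand, $\Delta_A(z)\le\Delta_A(y_\star)\le-\eta$. Apply (2) to $v(z,D)$. ∎

Part (a) is the mechanism behind automatic compensation. A mixture of under-ordering models may predict the right stock-out rate at its median order. It must then predict too much demand just above that order. TS looks there with probability of order $\eta$, and each look carries information of order $\eta$.

### 3.2 Key Step 2: Summing the Visible Errors

**Lemma 4.** $\sum_t\mathbb EQ_t\le C\Lambda$.

*Proof.* Let $n=\lceil\log_4T\rceil+2$. Partition $\Theta$ into the cells
$$A_j^\pm=\{2^{-j}\le\pm\sigma<2^{1-j}\},\qquad 0\le j\le n,$$
and the remainder $\{|\sigma|<2^{-n}\}$. Give $A_j^\pm$ level $j$ and the remainder level $n+1$, and write $j(A)$ for the level of a cell. Set
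$$\beta=\min\Big\{1,\frac K{n+1}\Big\},\qquad \ell=2+\ln\frac1\beta,\qquad \alpha=1-\frac1\ell,\qquad \Psi_t=\sum_Ae^{-\beta j(A)}W_t(A)^\alpha .$$
There are at most two cells per level. So, for every integer $i$ and every probability measure $\rho$, Hölder's inequality gives
$$\sum_{j(A)\ge i}e^{-\beta(j(A)-i)}\rho(A)^\alpha\le\Big(\frac2{1-e^{-\beta\ell}}\Big)^{1/\ell}\le\Big(\frac3\beta\Big)^{1/\ell}\le e.\tag{3}$$
In particular $\Psi_0\le e$. By subadditivity, $\Psi_T\ge e^{-\beta(n+1)}Z_T^\alpha\ge e^{-K}Z_T^\alpha$.

Fix a period with $Q\ge1/T$. Choose the integer $k$ with $4^{-k}\le Q<4^{1-k}$, so that $0\le k\le n-2$. Put
$$w_A=e^{-\beta(j(A)-k)}\rho(A)^\alpha,\qquad \mathcal N=\sum_Aw_Ar(A).$$
By Lemma 1, the expected relative decrease of $\Psi_t$ is at least $(2/\ell)\,\mathcal N/\sum_Aw_A$. We will show that
$$Q\sum_Aw_A\le C\mathcal N.\tag{4}$$

Markov's inequality gives $\rho(|\sigma|\ge2^{2-k})<\frac14$. By Lemma 3, every cell of level at most $k-3$ therefore has $r(A)\ge cQ$. These cells contribute at most $C\mathcal N$ to the left side of (4). By (3), the other cells have total weight at most $e^3$. It remains to prove $\mathcal N\ge cQ$. We use that $w_A\ge e^{-2}\rho(A)$ when $j(A)\le k+2$.

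*Case 1: $\rho(\sigma\ge2^{-k-2})\le\frac12$.* Lemma 3 gives $r(A_j^\pm)\ge4^{-j}/320$ for all $j\le k+1$. Models outside these cells contribute at most $4^{-k-1}\le Q/4$ to $Q$. Since $\sigma^2\le4^{1-j}$ on $A_j^\pm$, we obtain $\mathcal N\ge cQ$.

*Case 2: $\rho(\sigma\ge2^{-k-2})>\frac12$.* Then $\rho(2^{-k-2}\le\sigma<2^{2-k})>\frac14$. Some cell $A=A_j^+$ with $k-1\le j\le k+2$ therefore has $\rho(A)>\frac1{16}$. Lemma 3(a) gives $r(A)\ge4^{-j}\rho(A)/160\ge cQ$, so again $\mathcal N\ge cQ$.

This proves (4). In all other periods $\Psi_t$ is still nonincreasing in expectation. Lemma 2 now applies with $\kappa_t=(c/\ell)Q_t\mathbf 1\{Q_t\ge1/T\}$ and gives
$$\sum_t\mathbb EQ_t\le1+C\ell K.$$
Finally, $1/\beta\le5+\ln T/K$, so $\ell K\le C\Lambda$. ∎

### 3.3 Key Step 3: Eliminating Hidden Over-Ordering

A model can order far too much and still have small visible error. To do so, it must predict almost no demand on an interval just above $y_\star$. We show that such models are refuted after few trials.

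Fix $\eta\in\{1,\frac12,\frac14,\dots\}$ and define
$$O^\eta=\{\theta:\ \eta\le\Delta_\star(y_\theta)<2\eta,\ \ |\sigma(\theta)|\le2^{-8}\eta\}.$$

**Lemma 5.** $\eta^2\sum_t\mathbb E\rho_t(O^\eta)\le C\sqrt\eta\,\Lambda$.

*Proof.* Assume $O^\eta$ is nonempty, and let $n=8+\lceil\log_2T\rceil$. Partition $O^\eta$ into the sets
$$O_k=O^\eta\cap\{2^{-k-1}\eta<|\sigma|\le2^{-k}\eta\}\quad(8\le k<n),\qquad O_n=O^\eta\cap\{|\sigma|\le2^{-n}\eta\}.$$
Call period $t$ *heavy* if $\rho_t(O_k)\ge2^{-6k}\eta^2$ for some $k$, and *light* otherwise.

*Heavy periods.* Let $x_\eta$ be the smallest point with $\Delta_\star(x_\eta)=\eta$, and put
$$\phi=v(x_\eta,D)-v(y_\star,D)\in[0,1].$$
Its true mean is $\eta$. For $\theta\in O_k$ we have $y_\theta\ge x_\eta$ and hence $\Delta_\theta(x_\eta)\le0$. So the mean of $\phi$ under $f_\theta$ is at most $|\sigma(\theta)|\le2^{-k}\eta$.

Fix $k$ with $W_t(O_k)>0$. Let $a=2/k\le\frac14$, $L=W_{t+1}(O_k)/W_t(O_k)$ and $\bar L=Z_{t+1}/Z_t$. Since $2^{-ka}=\frac14$, the weighted arithmetic–geometric mean inequality gives two bounds:
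$$L^a\bar L^{1/2-a}\le aL+(\tfrac12-a)\bar L+\tfrac12,\qquad L^a\bar L^{1/2-a}\le\tfrac14\Big(a2^kL+(\tfrac12-a)\bar L+\tfrac12\Big).$$
For any order, the first bound has expectation at most $1$.

For an order $y\ge x_\eta$, the statistic $\phi$ is observed, so $\mathbb E_t[L\phi\mid y]\le2^{-k}\eta$. Multiply the first bound by $1-\phi$ and the second by $\phi$, and add. This yields
$$\mathbb E_t\big[L^a\bar L^{1/2-a}\mid y\big]\le a+(\tfrac12-a)+\tfrac12(1-\eta)+\tfrac{a\eta}4+\tfrac\eta8\le1-\tfrac\eta4 .$$
Such an order has probability at least $\rho_t(O^\eta)$. Consequently
$$\Phi_t=\sum_{k=8}^nW_t(O_k)^{2/k}Z_t^{1/2-2/k}\quad\text{satisfies}\quad \mathbb E_t\Phi_{t+1}\le\big(1-\tfrac\eta4\rho_t(O^\eta)\big)\Phi_t .$$

Take $\Psi_t=\Phi_t+\sqrt{Z_t}$, so that $\Psi_0\le n$. In a heavy period $\Phi_t/\sqrt{Z_t}\ge2^{-12}\sqrt\eta$, and thus $\Phi_t/\Psi_t\ge2^{-13}\sqrt\eta$. Lemma 2 gives
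$$\eta^{3/2}\sum_t\mathbb E\big[\rho_t(O^\eta)\mathbf 1\{t\text{ heavy}\}\big]\le2^{15}(\ln n+K/2)\le C\Lambda.\tag{5}$$
The last step uses $\Lambda\ge K\ln2$ and $\Lambda\ge\ln(2+\ln T)$.

*Light periods.* Fix $k<n$ and put $\epsilon=2^{-k-1}\eta$. Lemma 3(b) and Markov's inequality give $r_t(O_k)\ge\frac{\epsilon^2}8(1-4Q_t/\epsilon^2)$. Rearranging,
$$\eta^2\le4^{k+1}\big(8r_t(O_k)+4Q_t\big).$$
In a light period $\rho_t(O_k)\le2^{-3k}\eta\sqrt{\rho_t(O_k)}$, so
$$\eta^2\rho_t(O_k)\le32\cdot2^{-k}\eta\Big(\sqrt{\rho_t(O_k)}\,r_t(O_k)+Q_t\Big).\tag{6}$$
Apply Lemmas 1 and 2 to $\Psi_t=\sqrt{W_t(O_k)}+\sqrt{Z_t}$, with $\kappa_t=\frac12\sqrt{\rho_t(O_k)}\,r_t(O_k)$. They give
$$\sum_t\mathbb E\Big[\sqrt{\rho_t(O_k)}\,r_t(O_k)\Big]\le2\ln2+K.$$
Together with Lemma 4, this bounds the expected sum of (6) over light periods and $k<n$ by $C\eta\Lambda$. The last set has $\rho_t(O_n)\le1/T$ in light periods, and so contributes at most $\eta^2$. Adding (5) multiplied by $\sqrt\eta$ proves the lemma. ∎

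### 3.4 Putting All Together

An under-ordering model has $|\Delta_\star(y_\theta)|=\sigma(\theta)$. A model with $\Delta_\star(y_\theta)>0$ either belongs to some $O^\eta$ or has $\Delta_\star(y_\theta)\le2^9|\sigma(\theta)|$. Lemmas 4 and 5 therefore give
$$S(T)\le4^9\sum_t\mathbb EQ_t+\sum_{\eta=1,1/2,\dots}4\eta^2\sum_t\mathbb E\rho_t(O^\eta)\le C\Lambda .$$
Under the curvature condition,
$$\int_{y_\star}^y\Delta_\star\le|y-y_\star|\,|\Delta_\star(y)|\le\Delta_\star(y)^2/m,$$
which gives the regret bound. Property (P2) and inequality (1) remain true with uncensored observations, so the same proof covers that case. This proves Theorem 1. ∎

## 4 Extension to Dimension-Free Bayesian Regret

For a nonparametric prior, $\mathcal K_T$ can grow polynomially in $T$. This dependence disappears when regret is averaged over the prior.

**Assumption 1.** $B$ is finite, and there are $0<m\le M$ such that for all $\theta$ and all $x\in[0,B]$,
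$$m|x-y_\theta|\le|\Delta_\theta(x)|\le M|x-y_\theta|.$$

**Theorem 4.** Under Assumption 1, for every prior, TS satisfies
$$\operatorname{BayesRegret}(T)\le\frac{h+p}{m}\left(8+26\ln\frac{2MT}{m}\right).$$

Appendix A.5 shows that this order is optimal among all policies. The proof uses the following inequality, proved in Appendix A.4.

**Lemma 6.** Let $X\in[0,b]$ be a random variable that is not almost surely zero, and let $q(x)=\mathbb P(X\ge x)$. Let $a$ be nondecreasing and bounded on $[0,b]$, with $a(x)\ge mx$. Put $G(x)=\mathbb E[a(X\wedge x)^2\mathbf 1\{X>0\}]$. Let $\bar G$ be the mean of $G$ under the density proportional to $x\sqrt{q(x)}$ on $(0,b]$. Then
$$m\int_0^bq(x)a(x)\,dx\le4\bar G .$$

*Proof of Theorem 4.*

**Step 1: Regret Decomposition.** Assumption 1 gives $mB\le\Delta_\theta(B)-\Delta_\theta(0)\le1$. Divide $[0,B]$ into $N=\lceil MT/m\rceil$ intervals of length $\tau=B/N$, so that $M\tau\le1/T$ and $T\tau\le1/m$. Let interval $j$ have endpoints $l_j<u_j$. Let $\Theta_j$ be the set of models whose order lies in it, and let $J$ be the index of the true model.

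Given $\mathcal H_t$, write $\Delta_j=\Delta_{\Theta_j}$ for the posterior average over $\Theta_j$. Then
$$-\Delta_j(x)\ge m(l_j-x)\ \text{ for }x\le l_j,\qquad \Delta_j(x)\ge m(x-u_j)\ \text{ for }x\ge u_j,$$
and $|\Delta_j|\le1/T$ on $[l_j,u_j]$. Given $\mathcal H_t$ and $J=j$, the next period's expected regret is at most $(h+p)(\tau+R^-_{t,j}+R^+_{t,j})$, where
$$R^-_{t,j}=\mathbb E_t\int_{y\wedge l_j}^{l_j}|\Delta_j|,\qquad R^+_{t,j}=\mathbb E_t\int_{u_j}^{y\vee u_j}\Delta_j .$$

**Step 2: Under-Ordering.** Define
$$\mathrm{kl}_i=\int\mathrm{KL}(P_{\Theta_i,y_\theta}\|P_{\Theta,y_\theta})\,\rho_t(d\theta),\qquad I_t=\sum_i\rho_t(\Theta_i)\,\mathrm{kl}_i .$$
This is the information about $J$ in the next observation. The chain rule gives $\sum_t\mathbb EI_t\le\ln N$.

Let $y,y'$ be independent TS orders given $\mathcal H_t$. The negative part $\Delta_j^-$ is nonincreasing, so
$$mR^-_{t,j}\le\mathbb E_t\Delta_j^-(y)^2\le\mathbb E_t\Delta_j^-(y\wedge y')^2\le2\,\mathbb E_t\big[\Delta_j^-(y)^2\mathbf 1\{y\le y'\}\big].$$
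Let $i$ be the index of the interval containing $y$. On $\{y\le y'\}$, property (P2) gives
$$|\Delta_j(y)|\le\frac1T+\mathrm{TV}(P_{\Theta_i,y'},P_{\Theta,y'})+\mathrm{TV}(P_{\Theta_j,y'},P_{\Theta,y'}).$$
The index $i$ has law $\rho_t(\Theta_\cdot)$ and is independent of $y'$. By Pinsker's inequality, $mR^-_{t,j}\le6T^{-2}+3I_t+3\,\mathrm{kl}_j$. Averaging over $J$ and summing,
$$m\sum_t\mathbb ER^-_{t,J}\le6+6\ln N.\tag{7}$$

**Step 3: Over-Ordering.** Condition on $J=j$, where $\rho_0(\Theta_j)>0$. Given the history, the next demand follows the posterior mixture over $\Theta_j$ and is independent of the next order. Redefine
$$W_t(A)=\rho_0(\Theta_j)\,\frac{\rho_t(A)}{\rho_t(\Theta_j)},\qquad Z_t=W_t(\Theta)\ge\rho_0(\Theta_j).$$
By Bayes' rule, $W_{t+1}(A)/W_t(A)$ is the likelihood ratio of $P_{A,y}$ to $P_{\Theta_j,y}$. So Lemmas 1 and 2 hold with this mixture in place of $f_\star$, and with $K=\ln(1/\rho_0(\Theta_j))$.

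For $0<x\le b:=B-u_j$, let $A_x=\{\theta:y_\theta\ge u_j+x\}$, and put
$$\Phi_t=2m^2\int_0^bx\sqrt{W_t(A_x)}\,dx .$$
Then $\Phi_0\le1$. Take $X=(y-u_j)^+$ and $a(x)=\Delta_j(u_j+x)\le1$ in Lemma 6. Then $q(x)=\rho_t(A_x)$ and $R^+_{t,j}=\int qa$. Write $s_t=mR^+_{t,j}$.

Every model in $A_x$ has $\Delta_\theta\le0$ on $[0,u_j+x]$. When $X>0$, apply (2) to $v(u_j+(X\wedge x),D)$. This gives $r_t(A_x)\ge G(x)/2$. Lemmas 1 and 6 then yield
$$\mathbb E_t\Phi_{t+1}\le(1-s_t/8)\Phi_t,$$
which is trivial if $X=0$ almost surely. Moreover,
$$\Phi_t/\sqrt{Z_t}\ge m^2\,\mathbb E_tX^2\ge s_t^2.$$
Thus $\Psi_t=\Phi_t+T^{-2}\sqrt{Z_t}$ satisfies Lemma 2 with
$$\kappa_t=\frac{s_t^3}{8(s_t^2+T^{-2})}\ge\frac18\Big(s_t-\frac1{2T}\Big).$$
Applying that lemma and averaging over $j$ gives
$$m\sum_t\mathbb ER^+_{t,J}\le\tfrac12+8\ln(1+T^2)+4\ln N.\tag{8}$$
Add (7), (8) and $mT\tau\le1$. Since $N\le2MT/m$ and $1+T^2\le(2T)^2$, the theorem follows. ∎

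## 5 Conclusions

Automatic compensation does not depend on the Gamma–Weibull pair. It follows from the fact that sales reveal the marginal cost of every unit stocked. As a result, the worst-case regret of TS over priors has the same order with and without censoring. Appendix A.1 shows that this property singles out linear shortage costs.

The comparison with uncensored demand concerns the worst case over priors, and not each prior separately. The universal constant in Theorem 1 is large, and we have not tried to optimize it. It would be useful to know whether similar bounds hold for approximate posteriors or for inventory that carries over between periods.

## A Appendix

### A.1 Extensions to Online Learning with Censored Feedback

Replace the cost by $\mathsf h((y-d)^+)+\mathsf p((d-y)^+)$. Here $\mathsf h$ and $\mathsf p$ are convex, strictly increasing and zero at zero, with finite Lipschitz constants $h$ and $p$. Let $v(x,d)$ be the left derivative of this cost in the order quantity, divided by $h+p$. Define $\Delta_\theta$, $y_\theta$, $S(T)$ and regret from $v$ as before.

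**Theorem 5.**

(a) If $\mathsf p$ is linear, Theorems 1, 3 and 4 hold as stated.

(b) If $\mathsf p$ is not linear, there are densities $f_0,f_\star$, a finite capacity $B$ and a constant $c'>0$ with the following property. For all $K\ge1$ and $T\ge1$, TS with prior mass $e^{-K}$ on $f_\star$ and the rest on $f_0$ has both $S(T)$ and $\operatorname{Regret}(T)$ at least $c'\min\{T,e^K\}$.

*Proof.* (a) Convexity gives (P1). Each $\Delta_\theta$, and also $\Delta_\star$, is continuous because demand has a density. It is negative at zero and positive for large $x$, which gives (P3). When $d\ge x$, we have $v(x,d)=-\gamma$ regardless of $d$, which gives (P2). The three proofs use nothing else about the cost.

(b) The ratio $\mathsf p(a)/a$ is positive, nondecreasing and not constant. Choose $a_0<a_\star$ such that $\mu_i=\mathsf p(a_i)/a_i$ satisfies $\mu_0<\mu_\star$. Choose $\omega\in(0,1)$ with $\omega\,\mathsf h(1)=(1-\omega)\mu_0$. For $i\in\{0,\star\}$, let $f_i$ be the mixture
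$$\omega\,\mathrm{Unif}[0,1]+(1-\omega)\,\mathrm{Unif}[1,1+a_i],$$
and let $B=1+a_\star$. Then $(h+p)\Delta_i(1)=\omega\,\mathsf h(1)-(1-\omega)\mu_i$. Hence the order $y^{(0)}$ recommended by $f_0$ is at most $1$, and $\Delta_\star(y^{(0)})\le\Delta_\star(1)<0$. So each use of $y^{(0)}$ adds a fixed positive amount to both $S(T)$ and the regret.

The two densities agree on $[0,1]$, so ordering $y^{(0)}$ leaves the posterior unchanged. The expected number of such orders is therefore at least
$$\sum_{t=1}^T(1-e^{-K})^t\ge c\min\{T,e^K\}.\qquad∎$$

The assumption that demand has a density cannot simply be dropped. Let $h=p$ and $D\in\{1,2\}$, with $\mathbb P(D=1)$ equal to $\frac23$ in the wrong model and $\frac13$ in the true one. The wrong model orders $1$ and learns nothing, so the argument in (b) again gives regret of order $\min\{T,e^K\}$.

### A.2 Proof for Theorem 2

For $\theta\in[0,\frac14]$, let $f_\theta=1+3\theta$ on $[0,\frac14)$ and $f_\theta=1-\theta$ on $[\frac14,1]$. The truth is $\theta=0$. We have
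$$y_\theta=1-\frac1{2(1-\theta)}\ge\frac13,\qquad|\Delta_\star(y_\theta)|\ge\frac\theta2 .$$
Since every order exceeds $\frac14$, the one-period likelihood ratio is $1+3\theta$ if $D<\frac14$ and $1-\theta$ otherwise. This holds with or without censoring, so TS behaves identically in the two settings. The identity between regret and $S(T)$ follows from $\Delta_\star(x)=x-\frac12$.

Let $n=\lfloor\ln T/(4\ln36)\rfloor$.

**Case 1: $K>n/2$.** Here $\Lambda\le CK$. Put the remaining prior mass on $\theta=\frac14$. For $t\le K$, the posterior odds of that model are at least $(e^K-1)(3/4)^t\ge\frac12$. At least $K$ periods therefore contribute $\frac13\cdot\frac1{36}$ each to $S(T)$.

**Case 2: $K\le n/2$.** Let $\omega=1-e^{-K/n}\in[\frac K{2n},\frac Kn]$ and $\lambda=\ln(1/\omega)\ge\ln2$. For $1\le j\le n$, give $\vartheta_j=36^{-j}$ prior mass $w_j=\omega(1-\omega)^{j-1}$. This leaves mass $e^{-K}$ for the truth.

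Fix $j$ and an integer $t$ with
$$\lambda/6\le t\vartheta_j^2\le\lambda/3.\tag{9}$$
Every such $t$ is below $T$, because $\vartheta_j^{-2}\le\sqrt T$ and $\lambda\le\ln(2n)\le\sqrt T$. Let $V=(1-\omega)^{j-1}$, and let $\mathbb E^j$ denote expectation under $f_{\vartheta_j}$. Write the one-period likelihood ratio of $\vartheta_i$ as $1+\xi$. Then $\mathbb E^j\xi=3\vartheta_i\vartheta_j$ and $\vartheta_i\le|\xi|\le1$.

For $i\ge j$, convexity of the exponential gives
$$\mathbb E^jL_t(\vartheta_i)\le\exp(\lambda36^{j-i})\le1+36^{j-i}/\omega .$$
The truth and the models $i\ge j$ have total prior mass $V$, and each such $w_i$ is at most $\omega V$. Their contribution to $Z_t$ therefore has mean at most $V(1+\frac{36}{35})\le3V$.

For $i<j$, use $\sqrt{1+\xi}\le1+\xi/2-\xi^2/12$ and $\vartheta_j\le\vartheta_i/36$. These give
$$\mathbb E^j\sqrt{L_t(\vartheta_i)}\le e^{-t\vartheta_i^2/24}\le e^{-\lambda1296^{\,j-i}/144}\le2^{-9(j-i)} .$$
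Since $w_i\le2^{j-i}V$, we get $\sum_{i<j}\mathbb E^j\sqrt{w_iL_t(\vartheta_i)}\le\sqrt V$.

Combining the two ranges, $\mathbb E^j\sqrt{Z_t}\le(1+\sqrt3)\sqrt V$. A change of measure and Jensen's inequality now give
$$\mathbb E\rho_t(\vartheta_j)=w_j\,\mathbb E^j[1/Z_t]\ge w_j\big(\mathbb E^j\sqrt{Z_t}\big)^{-2}\ge\omega/8 .$$
At least $\lambda/(7\vartheta_j^2)$ integers satisfy (9). Hence
$$S(T)\ge\sum_{j=1}^n\frac{\vartheta_j^2}4\cdot\frac\omega8\cdot\frac\lambda{7\vartheta_j^2}\ge\frac K{448}\ln\frac nK\ge c\Lambda,$$
where the last step uses $n/K\ge2$ and $\ln T\le Cn$. ∎

### A.3 Proof for Theorem 3

For $j\ge0$, let $A_j=\{2^j\eta\le\sigma<2^{j+1}\eta\}$, and put
$$\Psi_t=\sum_j2^{-j}\sqrt{W_t(A_j)} .$$
By the Cauchy–Schwarz inequality, $\Psi_t\le\sqrt{4Z_t/3}$.

Let $j_0$ be the least $j\ge0$ with $\rho_t(\sigma<2^{j+1}\eta)\ge\frac12$. Lemmas 1 and 3(a) give
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\frac{\eta^2}{320}\sum_{j\ge j_0}2^j\sqrt{W_t(A_j)} .$$
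If $j_0=0$, the last sum is at least $\Psi_t$. If $j_0\ge1$, the cells with $j\ge j_0$ have posterior mass above $\frac12$, so the sum is at least $\sqrt{2Z_t}\ge\Psi_t$. In both cases $\Psi_t$ contracts in expectation by the factor $1-\eta^2/320$. Writing $\zeta=e^{-\eta^2t/320}$, we obtain
$$\mathbb E\sqrt{W_t(A_0)}\le\sqrt{4/3}\,\zeta .$$

Apply this with $2^j\eta$ in place of $\eta$. Since $Z_t\ge e^{-K}$ and $\rho_t(A_j)\le\sqrt{W_t(A_j)/Z_t}$,
$$\mathbb P\big(\Delta_\star(y_{t+1})\le-\eta\big)=\sum_j\mathbb E\rho_t(A_j)\le e^{K/2}\sqrt{4/3}\sum_{j\ge0}\zeta^{4^j}.$$
If $\zeta\le\frac12$, the last sum is at most $\frac87\zeta$, which proves the theorem. If $\zeta>\frac12$, the claimed bound exceeds $1$. ∎

### A.4 Proof for Lemma 6

Let $\mathcal W=\int_0^bx\sqrt{q(x)}\,dx$, and let $x_0>0$ be the median of the density $x\sqrt q/\mathcal W$. The function $G$ is nondecreasing, so $G(x_0)\le2\bar G$. Also
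$$G(x)\ge q(x)a(x)^2\ge m^2x^2q(x).$$
It follows that
$$\mathcal W=2\int_0^{x_0}x\sqrt q\,dx\le2x_0\sqrt{2\bar G}/m .$$
Below the median,
$$\int_0^{x_0}qa\le\mathbb E\big[(X\wedge x_0)\,a(X\wedge x_0)\big]\le G(x_0)/m\le2\bar G/m .$$
Above the median, Hölder's inequality gives
$$\int_{x_0}^bqa\le\Big(\int_0^bxq^{3/2}a^2\,dx\Big)^{2/3}\Big(\int_{x_0}^b\frac{dx}{x^2a(x)}\Big)^{1/3}\le\frac{(\bar G\mathcal W)^{2/3}}{(2mx_0^2)^{1/3}}\le4^{1/3}\,\frac{\bar G}m .$$
Since $2+4^{1/3}<4$, the lemma follows. ∎

### A.5 Optimality of Theorem 4

The $m^{-1}\ln T$ lower bound is due to Lyu et al. (2024). We include a short version in our setting.

Let $h=p$, $B=1$ and $m\le\frac12$. For $\theta\in[\frac13,\frac23]$, let $f_\theta$ be constant on each third of $[0,1]$, with masses
$$\tfrac12-m(\theta-\tfrac13),\qquad \tfrac m3,\qquad \tfrac12-m(\tfrac23-\theta).$$
Then $y_\theta=\theta$ and $m\le f_\theta\le\frac32$, so Assumption 1 holds with $M=\frac32$. One uncensored demand has Fisher information at most $6m^2$. The squared-cosine prior on $[\frac13,\frac23]$ vanishes at the endpoints and has Fisher information $36\pi^2<360$.

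The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error of any estimator is at least the reciprocal of the prior's Fisher information plus the expected Fisher information of the sample. Ordering $y$ costs at least $(h+p)m(y-\theta)^2/2$ more than ordering $\theta$. So every policy, even with uncensored demand, has
$$\operatorname{BayesRegret}(T)\ge\frac{(h+p)m}2\sum_{t=0}^{T-1}\frac1{6m^2t+360}\ge\frac{h+p}{12m}\ln\Big(1+\frac{m^2T}{60}\Big).$$
For $T\ge m^{-3}$, this matches Theorem 4 up to a universal constant.
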